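# The worst right-hand side for a random fuzzy covering program

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a fuzzy covering program with 0-1 variables, the positions of the nonzero coefficients are known, but their values may lie anywhere in $[1,M]$. Asratian and Kuzjurin proved, under two growth conditions, that for a random $m\times n$ pattern of density $p$ these values hardly affect the optimum if the right-hand side is $o(\ln mp)$. Under the same growth conditions we study the largest factor by which the optimum can vary when the right-hand side is chosen with knowledge of the pattern. If $M>1$ is fixed, $p$ tends to a limit less than 1, and the right-hand side is bounded by $B$ with $3M\ln mp\le B=o(np)$, this factor has an explicit limit. For $p\to0$ the limit is $1+M^M/(M-1)^{M-1}$. Without the bound $B$, the factor is close to 2 for all $M>1$ near 1, and it is asymptotic to $M\ln M/\ln\ln M$ when $p\to0$ and $M$ is a large constant.

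**Key words:** integer programming, sensitivity, multiple covering, random matrices

## 1 Introduction

The combinatorial structure of an integer program is often known more reliably than its numerical data. Asratian and Kuzjurin [3] studied this situation for the covering programs

$$\min \sum_{j=1}^n x_j,\qquad A\mathbf x\ge \mathbf b,\qquad \mathbf x\in\{0,1\}^n. \tag{1}$$

A $(0,1)$-matrix $G$ of size $m\times n$, the *pattern*, marks the nonzero elements of $A$. Each of these elements is an unknown number in $[1,M]$. We call the entries of $\mathbf b$ *demands*, and call $\mathbf b$ *admissible* if $\mathbf 0<\mathbf b\le G\mathbf 1$. Let $Z(A,\mathbf b)$ be the optimum of (1). The ratio of the largest possible optimum to the smallest one is

$$R(G,M,\mathbf b)=Z(G,\mathbf b)/Z(G,\mathbf b/M).$$

Two theorems are proved in [3]. By the first, the maximum of $R$ over all $G$ and $\mathbf b$ lies between $1+\lceil M-1\rceil m$ and $\lceil M\rceil m$. The second concerns a random pattern whose elements are independently equal to 1 with probability $p$. Suppose that, as $n\to\infty$,

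$$p\to p_0<1,\qquad \frac{\ln mp}{\ln\ln n}\to+\infty,\qquad \frac{\ln m}{np}\to0. \tag{2}$$

(In [3], $p$ is only bounded away from 1; that case reduces to (2) along subsequences.) Put

$$R_B(G,M)=\max\{R(G,M,\mathbf b):\ \mathbf b \text{ admissible},\ \max_i b_i\le B\}.$$

The proof of the second theorem shows that $R_B(G,M)\to1$ in probability if $B=o(\ln mp)$.

How much of this stability survives when larger demands are allowed? Assuming (2), we prove the following.

a) For fixed $M>1$ and $3M\ln mp\le B=o(np)$, the variable $R_B(G,M)$ converges in probability to an explicit constant. For $p_0=0$ it is $1+M^M/(M-1)^{M-1}$. Thus an uncertainty of a factor 2 in the coefficients gives a factor 5 in the optimum.

b) For all $M>1$ sufficiently close to 1, $R_\infty(G,M)$ is close to 2. So a typical pattern has a right-hand side for which an arbitrarily small perturbation asymptotically doubles the optimum, and it has no worse one.

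c) For $p=1/2$ the restriction $B=o(np)$ can be removed. For $p_0=0$ it cannot: for large fixed $M$, the variable $R_\infty(G,M)$ is asymptotic to $M\ln M/\ln\ln M$.

The right-hand sides in our examples depend on $G$. Our upper bounds hold for all right-hand sides in the stated range at once.

General sensitivity bounds for integer programs were obtained by Cook, Gerards, Schrijver and Tardos [5], and their tightness is studied in [4]. These results concern worst-case matrices. For random patterns and $\mathbf b=\mathbf 1$, the optimum was studied for constant $p$ in [9, 10], and up to constant factors for a wide range of densities in [2]. We know of no earlier determination of $R_B$ beyond the range treated in [3].

The main difficulty is in the upper bound. A solution for $\mathbf b/M$ may have unusually many 1's in some rows, and those rows may then carry very large demands. To obtain the exact constant, the same added columns must serve both these rows and the ordinary ones. We bound the total relative entropy of the unusual rows, and show that demands of small relative entropy can be met at almost no extra cost. Relative entropy plays a similar role in the work of Dyer, Füredi and McDiarmid on random 0-1 polytopes [6]. We also use randomized rounding [7] with alteration [1], and the pairwise rounding of Srinivasan [8].

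## 2 Bounded right-hand sides

From now on $G$ is random and (2) holds. We write *whp* for "with probability tending to 1". Put

$$q=1-p,\qquad \mu=M-1,\qquad L=\ln mp,\qquad l_0=L/\ln(1/q).$$

Then $me^{-L}=1/p$, $pl_0=\Theta(L)$ and $l_0=o(n)$. All constants may depend on $p_0$. Define

$$\gamma(M,p)=\min_{\theta>0}\frac{\ln(q+pe^{\mu\theta})+\ln(1/q)}{-\ln(q+pe^{-\theta})}. \tag{3}$$

The quotient extends continuously to $p=0$, where it equals $e^{\mu\theta}/(1-e^{-\theta})$. It tends to infinity as $\theta\to0$ or $\theta\to\infty$, uniformly for $p$ bounded away from 1. Hence, for fixed $M$, the minimizers stay in a compact subset of $(0,\infty)$, and $\gamma$ is continuous in $p$. Also $\gamma\ge1$, and taking $\theta$ large shows that $\gamma(M,p_0)\to1$ as $M\to1$.

**Theorem 1.** Assume (2). Let $M>1$ be fixed and $3M\ln mp\le B=o(np)$. Then

$$R_B(G,M)\to1+\gamma(M,p_0)\quad\text{in probability.}$$

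For $p=0$ the minimum in (3) is attained at $e^\theta=M/\mu$. This gives the following.

**Corollary 1.** If in addition $p\to0$, then $R_B(G,M)\to 1+M^M/(M-1)^{M-1}$ in probability.

We identify 0-1 vectors with sets of columns. Let $N_i$ be the set of columns with a 1 in row $i$. For a set $X$ of columns put $X_i=|X\cap N_i|$. The set $X$ is a *cover* if all $X_i\ge1$. Write $y_+=\max(y,0)$ and $\ln_+y=(\ln y)_+$. The *deficit* of row $i$ is $(\lceil b_i\rceil-X_i)_+$. For admissible $\mathbf b$, any set of columns can be completed to a solution of $G\mathbf x\ge\mathbf b$ by adding at most one column per unit of deficit.

Let $D(r)=r\ln(r/p)+(1-r)\ln((1-r)/q)$. For all real $s$,

$$D(r)\ge sr-\ln(q+pe^s),\quad\text{with equality if } r=\frac{pe^s}{q+pe^s}. \tag{4}$$

We use the standard Chernoff bounds. For $r\ge p$ we have $\mathbf P\{\mathrm{Bin}(l,p)\ge rl\}\le e^{-lD(r)}$. If $V$ is a sum of independent variables with values in $[0,z]$, then for $y>0$

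$$\mathbf P\{V\le \mathbf EV-y\}\le e^{-y^2/(2z\mathbf EV)},\qquad \mathbf P\{V\ge \mathbf EV+y\}\le e^{-y^2/(2z(\mathbf EV+y/3))}.$$

The proof of Theorem 1 requires four lemmas. The first is essentially contained in [3].

**Lemma 1.** Whp, for all $i$ and all $s\le n$, row $i$ has $ps+o(np)$ 1's in the first $s$ columns. Also, whp every cover has size at least $(1-o(1))l_0$.

**Proof.** Fix $\eta>0$. For the first claim apply the Chernoff bounds to all rows and to $O(1/\eta)$ values of $s$ spaced at most $\eta n$ apart, and use $\ln m=o(np)$. For the second, the expected number of covers of size $\lfloor(1-\eta)l_0\rfloor$ is at most $\exp\{l_0\ln n-e^{\eta L}/p\}$, which tends to 0 by (2). ∎

**Lemma 2.** Let $\kappa p$ be the largest $r\in[p,1]$ with $D(r)\le\ln(1/q)$. Then $\kappa$ is continuous in $p$, $1\le\kappa\le2e$, and:

(i) $\kappa p=1$ for $p\ge1/2$, $\kappa q>1$ for $p<1/2$, and $\kappa\to e$ as $p\to0$;

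(ii) $D(r)-\ln(1/q)\ge r\ln\frac r{\kappa p}$ for $\kappa p<r\le1$;

(iii) $\gamma(M,p)\ge\mu\kappa$.

**Proof.** For $p\ge1/2$ we have $D(1)\le\ln(1/q)$, so $\kappa p=1$. In general,

$$D(r)-\ln(1/q)=r\big(\ln(rq/p)-\psi(r)\big),$$

where $\psi(r)=-(1-r)\ln(1-r)/r$ decreases from 1 to 0 on $[0,1]$. For $p\le1/2$, therefore, $\kappa$ is the unique root of $\ln(\kappa q)=\psi(\kappa p)$. This gives everything except (iii). By (4) with $r=\kappa p$, the numerator in (3) is at least $\mu\theta\kappa p$. By (4) with $r=p$, the denominator is at most $\theta p$. ∎

The next lemma controls the unusual rows of all covers simultaneously. Put $\chi(y)=e^y$ for $y\le0$ and $\chi(y)=1+y$ for $y>0$.

**Lemma 3.** There is a constant $C$ such that, for every fixed $\eta\in(0,1]$, whp the following holds. Let $X$ be any cover, $l=|X|$, $\Lambda=\ln(n/l)$ and $T_i=lD(\max(p,X_i/l))$. Then

$$\sum_i X_i\ln_+\frac{X_i}{(1+\eta)\kappa pl}\ \le\ \sum_i\chi(T_i-L)\ \le\ (1+\eta)l\Lambda+Cl. \tag{5}$$

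**Proof.** By Lemma 1, every cover satisfies $l\ge l_0/2$ and

$$L\le l\ln(1/q)+o(pl). \tag{6}$$

If $X_i>(1+\eta)\kappa pl$, then Lemma 2(ii) gives

$$T_i-L\ge X_i\ln\frac{X_i}{\kappa pl}-o(pl)\ge X_i\ln\frac{X_i}{(1+\eta)\kappa pl}.$$

This proves the first inequality.

Now fix any set $X$ of $l\ge l_0/2$ columns. The $T_i$ are independent, and $\mathbf P\{T_i\ge s\}\le e^{-s}$. Hence, for $\lambda=1/(1+\eta)$ and large $n$,

$$\mathbf Ee^{\lambda\chi(T_i-L)}-1\le\int_0^L2e^{s-L}e^{-s}ds+\int_L^\infty e^{\lambda(1+s-L)}e^{-s}ds\le3Le^{-L}.$$

By Markov's inequality, the middle sum in (5) exceeds $(1+\eta)(l\Lambda+2l+3L/p)$ with probability at most $e^{-l\Lambda-2l}$. We have $L/p=O(l)$, and there are at most $e^{l\Lambda+l}$ sets of size $l$. Summing over $l\ge l_0/2$ completes the proof. ∎

**Lemma 4.** Fix $G$, $\mathbf b$ and a set $X$ of columns. Let $\pi_j\ge0$ and $\sum_j\pi_j\le1$. Make $s$ independent draws, each giving column $j$ with probability $\pi_j$ and nothing with the remaining probability. Add the drawn columns to $X$, and let $\Delta_i$ be the resulting deficit of row $i$. If $0\le w\le\pi(N_i)-b_i\max_j\pi_j$, then for every $\theta>0$

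$$\mathbf E\Delta_i\le\theta^{-1}e^{\theta(b_i-X_i+1)}\big(1-w(1-e^{-\theta})\big)^s .$$

Here $\pi(N_i)=\sum_{j\in N_i}\pi_j$.

**Proof.** While the deficit is positive, fewer than $b_i$ columns of $N_i$ have been taken. So the next draw lowers the deficit with probability at least $w$. Thus $\Delta_i$ is stochastically at most $(\lceil b_i\rceil-X_i-\mathrm{Bin}(s,w))_+$. Now use $y_+\le e^{\theta y}/\theta$. ∎

**Proof of Theorem 1.** Write $\gamma=\gamma(M,p)$, let $\theta$ be a minimizer in (3), and fix $\varepsilon\in(0,1)$.

1. *Lower bound.* Let $X$ be the set of the first $l=\lceil l_0\rceil$ columns. For an integer $k\ge1$ define

$$b_i=Mk\ \text{ if } X_i\ge k,\qquad b_i=1\ \text{ otherwise.} \tag{7}$$

The set $X$ satisfies the demands $\mathbf b/M$ except in rows with $X_i=0$, where the deficit is 1. The expected number of such rows is $mq^l\le1/p=o(l)$. So whp $Z(G,\mathbf b/M)\le(1+o(1))l$.

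Suppose that nonnegative integers $t=O(l)$ and $k'$ satisfy

$$\mathbf P\{\mathrm{Bin}(l,p)=k\}\ \mathbf P\{\mathrm{Bin}(t,p)=k'\}\ge e^{-L+\Omega(L)}. \tag{8}$$

We claim that whp, for every set $Y$ of $l+t$ columns, some row has

$$X_i\ge k\quad\text{and}\quad Y_i\le k+k'. \tag{9}$$

Fix $Y$. Split $Y\setminus X$ into a set $Y'$ of size $|X\setminus Y|$ and a set $Y''$ of size $t$. In a given row let $\alpha,\beta,\beta',\tau$ count the 1's in $X\cap Y$, $X\setminus Y$, $Y'$, $Y''$, respectively. Given $\alpha$ and $\tau$, the event $\alpha+\beta\ge k$ is increasing in $\beta$ and the event $\alpha+\beta+\tau\le k+k'$ is decreasing. So they are negatively correlated. Replacing $\beta$ in the second event by its independent copy $\beta'$ can therefore only increase the probability that both occur.

It follows that (9) has probability at least $\mathbf P\{\alpha+\beta=k,\ \tau=k'\}$, which is the left side of (8). The claim thus fails with probability at most $n^{l+t}\exp\{-e^{\Omega(L)}/p\}$, and this tends to 0 by (2). When the claim holds and $k'<\mu k$, we have $Z(G,\mathbf b)>l+t$.

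To choose the parameters, put

$$r=\frac{pe^{\mu\theta}}{q+pe^{\mu\theta}},\qquad r'=\frac{pe^{-\theta}}{q+pe^{-\theta}}.$$

The derivative of the quotient in (3) vanishes at $\theta$, so $\mu r=\gamma r'$. The equality case of (4) then gives

$$D(r)+\gamma D(r')=\ln(1/q).$$

Take $t=\lfloor(\gamma-\varepsilon)l\rfloor$, $k=\lfloor rl\rfloor$ and $k'=\lfloor r't\rfloor$. Then $k,k'=\Theta(L)$, and $k'\le\mu rl-\varepsilon r'l<\mu k$ for large $n$. By Stirling's formula, the logarithm of the left side of (8) is

$$-lD(r)-tD(r')+O(\ln L)=-L+\varepsilon lD(r')+O(\ln L).$$

Since $r'/p$ is bounded away from 1, we have $D(r')=\Omega(p)$. So (8) holds.

Finally, (4) with $s=1$ gives $r\le D(r)+(e-1)p\le e\ln(1/q)$. Hence $Mk\le3ML\le B$, and $\mathbf b$ is admissible by Lemma 1. Thus whp $R_B(G,M)\ge1+\gamma-\varepsilon-o(1)$.

2. *Upper bound.* Uniform weights on the columns give each row weight about $p$. The next proposition, proved in Section 4, allows us to give some rows much more at almost no loss to the others.

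**Proposition 1.** Let $c_0=0.37$ if $p_0=0$, and let $c_0\in(0,1)$ be any constant if $p_0>0$. For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that whp the following holds. For every integer $t\in[l_0/2,\delta n]$ and every $\mathbf u\in[p,1]^m$ with

$$\sum_iu_i\ln(u_i/p)\le c_0q\ln(n/t),\qquad \max_iu_i\le\delta np/t, \tag{10}$$

there are weights $0\le\pi_j\le\varepsilon/t$ with $\sum_j\pi_j\le1$ such that the *exceptional* rows, those with $\pi(N_i)<(1-\varepsilon)u_i$, satisfy $\sum u_i\le\varepsilon$.

From this we deduce a statement slightly stronger than the upper bound.

**Proposition 2.** For fixed $M>1$ and $\varepsilon>0$ there is $\delta>0$ such that whp the following holds. Let $X$ be a cover of size $l\le\delta n$, and let $\mathbf b$ be admissible with $b_i\le\min(MX_i,\delta np)$ for all $i$. Then $X$ is contained in a solution of $G\mathbf x\ge\mathbf b$ of size at most $(1+\gamma+\varepsilon)l$.

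**Proof.** Choose $\eta$ small in terms of $M$ and $\varepsilon$, and then $\delta$ small in terms of $\eta$. Use the notation of Lemma 3 and put

$$u_i=\max\Big\{p,\ \frac{b_i}{(1+\eta)\kappa Ml}\Big\}.$$

Then $u_i\le\min(1,\delta np/l)$, and (5) gives $\sum_iu_i\ln(u_i/p)\le(\Lambda+C)/\kappa$. Since $\Lambda\ge\ln(1/\delta)$, Lemma 2(i) yields (10) with $t=l$ in each of the three cases:

- If $p_0=0$, then $1/(\kappa q)\to1/e<0.37$.
- If $0<p_0<1/2$, then $1/(\kappa q)$ has a limit less than 1, and we take $c_0$ between this limit and 1.
- If $p_0\ge1/2$, then $(1+\eta)\kappa p>1$ for large $n$, so all $u_i=p$.

Take weights $\pi$ from Proposition 1 with accuracy $\eta$, and make $s=\lceil(\gamma+\varepsilon/2)l\rceil$ draws. In a nonexceptional row,

$$\pi(N_i)-b_i\max_j\pi_j\ge(1-\eta)u_i-\eta b_i/l\ge(1-12M\eta)u_i .$$

We apply Lemma 4 to such a row in two ways.

First, Lemma 2(iii) gives, for every row,

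$$b_i-X_i\le\mu b_i/M\le(1+\eta)\gamma lu_i. \tag{11}$$

Use Lemma 4 with $w=(1-12M\eta)u_i$ and a small constant $\theta_1$ in place of $\theta$. For small $\theta_1$ and $\eta$, the number

$$\theta_1(1+\eta)\gamma-(\gamma+\varepsilon/2)(1-12M\eta)(1-e^{-\theta_1})$$

is negative and bounded away from 0. Hence $\mathbf E\Delta_i\le e^{-\Omega(lu_i)}\le e^{-\Omega(pl)}$.

Second, use the minimizer $\theta$ and $w=(1-12M\eta)p$. Let $\rho=-\ln(q+pe^{-\theta})$, so that $\rho=\Theta(p)$. By (4), (3) and (6),

$$\theta(b_i-X_i)\le\mu\theta X_i\le T_i+l\ln(q+pe^{\mu\theta})\le T_i-L+\gamma\rho l+o(pl).$$

Also $(1-w(1-e^{-\theta}))^s=\exp\{-\rho s+O(\eta pl)\}$, with an implied constant independent of $\eta$. For small $\eta$ we obtain $\mathbf E\Delta_i\le e^{T_i-L-\Omega(pl)}$.

Together the two estimates give $\mathbf E\Delta_i\le e^{-\Omega(L)}\chi(T_i-L)$. By (5) and (2), the expected total deficit of the nonexceptional rows is $O(e^{-\Omega(L)}l\ln n)=o(l)$. By (11), the exceptional rows have total deficit at most $3\gamma\eta l$. So some outcome of the draws can be completed to a solution of size $l+s+3\gamma\eta l+o(l)\le(1+\gamma+\varepsilon)l$. ∎

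Now let $\mathbf b$ be admissible with $\max_ib_i\le B=o(np)$, and let $X$ be optimal for $\mathbf b/M$. Then $X$ is a cover and $b_i\le MX_i$. By Lemma 1 the first $\lfloor\delta n\rfloor$ columns satisfy all demands, so $|X|\le\delta n$. Proposition 2 gives $R(G,M,\mathbf b)\le1+\gamma+\varepsilon$. This proves Theorem 1. ∎

## 3 Arbitrary right-hand sides

We now allow demands as large as the row sums.

**Theorem 2.** Assume (2) and fix $\varepsilon>0$.

(a) There is $M_1>1$ such that whp $|R_\infty(G,M)-2|\le\varepsilon$ for all $M\in(1,M_1]$ simultaneously.

(b) If $p=1/2$, then $R_\infty(G,M)\to1+\gamma(M,1/2)$ in probability for every fixed $M>1$.

(c) If $p\to0$, there is $M_2$ such that for every fixed $M\ge M_2$, whp

$$(1-\varepsilon)\frac{M\ln M}{\ln\ln M}\le R_\infty(G,M)\le(1+\varepsilon)\frac{M\ln M}{\ln\ln M}.$$

Part (b) describes the uniform distribution on all patterns. For $M=2$ its limit is about $4.40$.

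**Proof.** We may assume $\varepsilon\le0.1$, and it suffices to obtain errors $O(\varepsilon)$. In the upper bounds, $\mathbf b$ is any admissible vector, $X$ is optimal for $\mathbf b/M$, and $l,\Lambda,T_i$ are as in Lemma 3.

1. *Lower bound in (a).* Use (7) with $l=\lceil l_0\rceil$, $k=\lfloor pl\rfloor$, $k'=0$ and $t=\lfloor(1-\varepsilon)l\rfloor$. The left side of (8) is $e^{-(1-\varepsilon)L+o(L)}$. The events used in that argument do not involve $M$, and $k'<\mu k$ for every $M>1$. So whp $R_\infty(G,M)\ge2-\varepsilon-o(1)$ for all $M\in(1,2]$.

2. *Upper bound in (a).* Since $R$ is nondecreasing in $M$, it suffices to find one fixed $M>1$ that works. Choose $M_0\in(1,2]$ with $\gamma(M_0,p_0)<1+\varepsilon$, and take $\delta$ from Proposition 2 for $M_0$. Let $\delta_1$ be small in terms of $\delta$, and let $1<M\le M_0$.

Suppose that $l\le\delta_1n$. A row with $b_i>\delta np$ has $X_i\ge\delta np/2$, and hence $\ln(X_i/(2\kappa pl))\ge\Lambda/2$. By (5) with $\eta=1$, these rows have $\sum X_i\le5l$. Their total deficit is at most $\sum(\mu X_i+1)\le5\mu l+o(l)$. Apply Proposition 2 with their demands replaced by 1, and then remove this deficit. We obtain $R(G,M,\mathbf b)\le2+2\varepsilon+5\mu+o(1)$.

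If $l\ge n/2$, then clearly $R(G,M,\mathbf b)\le2$.

Suppose finally that $\delta_1n<l<n/2$. A row with $X_i>0.9np$ has $T_i-L=\Omega(pl)$. By (5) there are $O(1/p)$ such rows, and their total deficit is $O(\mu n)$. Every other row has deficit at most $\mu np$ and has at least $0.09np$ 1's outside $X$. Select each column independently with probability $20\mu$. By the Chernoff bounds, some outcome has at most $21\mu n$ columns and removes the deficits of all these other rows. Thus $R(G,M,\mathbf b)\le1+O(\mu)$, with a constant depending on $\delta_1$ but not on $M$. A sufficiently small fixed $\mu$ proves (a).

3. *Proof of (b).* The lower bound follows from Theorem 1. Note that $b_i\le Ml$, and take $\delta$ from Proposition 2. If $l\le\delta n/(2M)$, that proposition applies. Otherwise the first $\min(n,2Ml+o(n))$ columns satisfy all demands by Lemma 1, so $R(G,M,\mathbf b)\le2M+o(1)$.

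It remains to check that $\gamma(M,1/2)\ge2M-1$. Put $r=1-1/(2M)$ and $r'=\mu/(2M)$. Then $\mu r=(2M-1)r'$. The standard inequality $D(y)\le(2y-1)^2\ln2$, valid for $p=1/2$, gives $D(r)+(2M-1)D(r')\le\ln2$. By (4), the numerator in (3) is at least

$$\mu\theta r-D(r)+\ln2\ge(2M-1)(\theta r'+D(r')),$$

and the denominator is at most $\theta r'+D(r')$.

4. *Lower bound in (c).* Put

$$Q=\frac{\ln M}{\ln\ln M},\qquad k=\lfloor(1-\varepsilon)Q\rfloor,\qquad \nu=\frac{e^{-\varepsilon}\varepsilon^{k-1}}{(k-1)!}.$$

For large $M$ we have $\nu\ge e^{-1}(\varepsilon/k)^k\ge e^{-1}M^{\varepsilon-1}\ge2/M$.

Let $I$ consist of the first $\lceil\varepsilon/p\rceil$ rows. Put $b_i=|N_i|$ for $i\in I$ and $b_i=1$ otherwise. A solution for $\mathbf b$ contains every column with a 1 in $I$. So whp

$$Z(G,\mathbf b)\ge(1-e^{-\varepsilon}-o(1))n\ge(1-\varepsilon)\varepsilon n.$$

Among the first $\lceil(1+\varepsilon)n/(M\nu)\rceil\le n$ columns, take those with exactly $k$ 1's in $I$. For $i\in I$, each of these first columns is taken and lies in $N_i$ with probability $(1+o(1))p\nu$. By the Chernoff bounds, whp every row of $I$ receives $(1+\varepsilon+o(1))np/M\ge b_i/M$ 1's. Double counting shows that $(1+\varepsilon+o(1))\varepsilon n/(Mk)$ columns are taken. By Lemma 1, a further $o(n)$ columns cover the remaining rows. Hence $R(G,M,\mathbf b)\ge(1-4\varepsilon)MQ$ for large $M$.

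5. *Upper bound in (c).* Since $(1+\varepsilon)\kappa<3$ for large $n$, (5) gives

$$\sum_iX_i\ln_+\frac{X_i}{3pl}\le(1+\varepsilon)l\Lambda+Cl. \tag{12}$$

Suppose first that $\Lambda\le(1+\varepsilon)\ln M$, so that $l=\Omega(n)$. Put $\omega=Q/\ln\ln M$. By Lemma 1, the rows with $X_i\le3\omega pl$ are satisfied by the first $\min(n,\lceil4\omega Ml\rceil)$ columns. By (12), for large $M$ the other rows have

$$\sum X_i\le\big((1+\varepsilon)^2\ln M+C\big)l/\ln\omega\le(1+3\varepsilon)Ql.$$

Each of them needs at most $(M+1)X_i$ columns. So $Z(G,\mathbf b)\le(1+4\varepsilon)MQl$ for large $M$.

Suppose now that $\Lambda>(1+\varepsilon)\ln M$, so that $\Lambda-\ln M\ge0.9\varepsilon\Lambda$. Take $\delta$ from Proposition 1 with accuracy $0.1$, and put $t=\lceil40Ml/\varepsilon\rceil$. For large $M$ we have $\ln(n/t)\ge\varepsilon\Lambda/2$ and $t\le\delta n$, and the right side of (12) is at most $2l\Lambda$.

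A row with $b_i>\delta np/3$ has $\ln(X_i/(3pl))\ge\varepsilon\Lambda/2$ for large $M$. These rows therefore have $\sum X_i\le4l/\varepsilon$. Satisfy them separately with $O(Ml/\varepsilon)$ columns, and replace their demands by 1.

Put $u_i=\max(p,3b_i/t)$. Since $3b_i/t\le3\varepsilon X_i/(40l)$, inequality (12) gives

$$\sum_iu_i\ln(u_i/p)\le0.15\,\varepsilon\Lambda\le0.3\ln(n/t).$$

So Proposition 1 applies. Use Lemma 4 with the empty initial set, $t$ draws, $\theta=1$ and $w=0.8u_i$. A nonexceptional row has $\mathbf E\Delta_i\le e^{1-tu_i/6}\le e^{1-L}$, and these bounds sum to at most $e/p=o(l)$. The exceptional rows have total deficit at most $t$. Thus $Z(G,\mathbf b)=O(Ml/\varepsilon)$, which is less than $MQl$ for large $M$. ∎

## 4 Proof of Proposition 1

We regard column $j$ as the set $G_j$ of rows in which it has a 1. Let $\xi$ be a random set containing each row independently with probability $p$. The weights will be built from expressions $f(G_j)/n$. We first show that such weights behave as their expectations predict.

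**Lemma 5.** Fix $\eta\in(0,1)$. Let $t\ge l_0/2$ and $d\ge1$, and let $K$ exceed a sufficiently large constant depending on $\eta$. Let $H$ be a set of rows. Suppose that $f(\xi)$ depends only on $\xi\cap H$, vanishes when $|\xi\cap H|>d$, and satisfies $0\le f\le n/(Kt)$ and $\mathbf Ef\le1$. Put $a_i(f)=\mathbf E[f(\xi)\mathbf 1_{i\in\xi}]$ and $\pi_j=f(G_j)/n$. Then, with probability at least $1-2^{|H|+2}\exp\{-\eta^3Kt/(8d)\}$,

$$\sum_j\pi_j\le\mathbf Ef+\eta,\qquad\sum_i\big((1-\eta)a_i(f)-2\eta p-\pi(N_i)\big)_+\le2\eta. \tag{13}$$

**Proof.** The sum $W=\sum_j\pi_j$ satisfies $|W-\mathbf Ef|\le\eta$ except with probability at most $2e^{-\eta^2Kt/3}$.

For $I\subseteq H$, the variable $V=\sum_{i\in I}\pi(N_i)=\sum_j\pi_j|G_j\cap I|$ is a sum of independent terms in $[0,d/(Kt)]$. Since $(\mathbf EV+1)^2\ge4\mathbf EV$,

$$\mathbf P\{V<(1-\eta)\mathbf EV-\eta\}\le e^{-2\eta^2Kt/d}.$$

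If none of these $2^{|H|}$ events occurs, the rows of $H$ contribute at most $\eta$ to the second sum in (13).

Now condition on the rows of $H$, which determine $\pi$, and assume $|W-\mathbf Ef|\le\eta$. For $i\notin H$ we have $a_i(f)=p\,\mathbf Ef$. Such a row contributes at most $p$, and it contributes only if $\pi(N_i)<p(W-\eta)$. These events are independent, and each has probability at most $e^{-\eta^2pKt/4}$. At least $k=\lceil\eta/p\rceil$ of them occur with probability at most

$$\big(\eta^{-1}e^{L+1}e^{-\eta^2pKt/4}\big)^k\le e^{-\eta^3Kt/8},$$

because $L=O(pt)$ and $K$ is large. Otherwise the rows outside $H$ contribute at most $\eta$. ∎

We also need a weighted form of the rounding procedure of [8]. We write $\sigma(S)=\sum_{i\in S}\sigma_i$.

**Lemma 6.** Let $v_i\in[0,1]$ and $\sigma_i>0$ for $i\in H$. There is a random set $S\subseteq H$ such that $\mathbf P\{i\in S\}=v_i$ for all $i$, $\mathbf P\{J\subseteq S\}\le\prod_{i\in J}v_i$ for all $J\subseteq H$, and always

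$$\sigma(S)\le\sum_i\sigma_iv_i+\max_i\sigma_i.$$

**Proof.** While two coordinates $v_i,v_j$ are fractional, consider the segment in $[0,1]^2$ through $(v_i,v_j)$ on which $\sigma_iv_i+\sigma_jv_j$ is constant. Move to one of its endpoints, with probabilities that preserve the mean. The product $v_iv_j$ is concave on the segment, so no product of distinct coordinates increases in expectation. If one fractional coordinate remains at the end, round it at random, preserving its mean. ∎

**Proof of Proposition 1.** Put $\eta=\varepsilon^2/100$ and $\Lambda=\ln(n/t)$. Implied constants below may depend on $\eta$ and $c_0$, but not on $\delta$. Since $\Lambda\ge\ln(1/\delta)$, we can make $\Lambda$ as large as needed.

Round each $u_i$ down to the form $p(1+\eta)^k$ with an integer $k\ge0$. This preserves (10) and leaves $O(\Lambda)$ possible values. Put

$$H_1=\{i:u_i>pe^{\Lambda/2}\},\qquad H_2=\{i:p<u_i\le pe^{\Lambda/2}\},$$

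$$U=\sum_{i\in H_1}u_i,\qquad\varphi=1-U.$$

If $p_0>0$, then $H_1$ is empty for small $\delta$. If $p_0=0$, then (10) gives $U\le0.74$. In both cases

$$\varphi\ge0.26,\qquad |H_1|\le e^{-\Lambda/2}/p,\qquad|H_2|=O(\Lambda/p). \tag{14}$$

We shall spend weight $U$ on the rows of $H_1$ and weight $\varphi$ on those of $H_2$.

1. *The rows of $H_1$.* Let $f_1(\xi)=u_i/p$ if $\xi\cap H_1=\{i\}$, and $f_1(\xi)=0$ if $|\xi\cap H_1|\ne1$. By (14), $q^{|H_1|}\ge1-\eta$. Hence $\mathbf Ef_1\le U$ and

$$a_i(f_1)\ge(1-\eta)u_i\ \ (i\in H_1),\qquad a_i(f_1)\ge(1-\eta)Up\ \ (i\notin H_1). \tag{15}$$

By (10), Lemma 5 applies to $f_1$ with $H=H_1$, $d=1$ and $K=1/\delta$.

2. *The rows of $H_2$.* For $i\in H_2$ put

$$v_i=\frac{u_i-p}{q\varphi},\qquad\sigma_i=\ln(1+v_i/p),$$

and put $v_i=\sigma_i=0$ for the other rows.

We check that $v_i\le1$. Since $v_i\le u_i/\varphi$, this is clear if $H_1$ is empty. Otherwise $p<e^{-\Lambda/2}$, so $u_i\ln(u_i/p)\ge u_i\Lambda/2-1$. Then (10) gives $u_i+U\le0.74+2/\Lambda\le1$ for $i\in H_2$, as required.

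Let $S\subseteq H_2$ be given by Lemma 6, independently of $\xi$, and put $\zeta=S\cup\xi$. Row $i$ lies in $\zeta$ with probability $u_i'=p+qv_i$, and

$$\varphi u_i'=u_i-Up\qquad(i\notin H_1). \tag{16}$$

The density $g(J)=\mathbf P\{\zeta=J\}/\mathbf P\{\xi=J\}$ depends only on $J\cap H_2$. By Lemma 6,

$$g(J)=\sum_{J'\subseteq J}\mathbf P\{S=J'\}p^{-|J'|}\le\prod_{i\in J}(1+v_i/p)=e^{\sigma(J)}. \tag{17}$$

We next show that $\sigma(\zeta)$ is usually well below $\Lambda$. For $i\in H_2$ we have $u_i'\le u_i/\varphi$, and concavity gives $\sigma_i\le\ln(u_i/p)/(q\varphi)$. The rows of $H_1$ contribute at least $U\Lambda/2$ to the sum in (10). So Lemma 6 gives

$$\mathbf E[\sigma(\zeta)\mid S]=q\sigma(S)+p\sigma(H_2)\le\sum_iu_i'\sigma_i+\max_i\sigma_i\le\frac{c_0-U/2}{\varphi^2}\Lambda+\max_i\sigma_i.$$

If $p_0>0$, then $U=0$ and $\max_i\sigma_i=O(1)$. If $p_0=0$, then $\max_i\sigma_i\le\Lambda/2+O(1)$ and

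$$\frac{c_0-U/2}{\varphi^2}=\frac1{2\varphi}-\frac{0.13}{\varphi^2}\le\frac{25}{52}<\frac12.$$

In both cases the conditional mean is at most $c_1\Lambda+O(1)$ for a constant $c_1<1$. The conditional variance is at most $p\sum_i\sigma_i^2\le\sum_iv_i\sigma_i=O(\Lambda)$.

Fix $c_2\in(c_1,1)$. By Chebyshev's inequality, $\sigma(\zeta)\le c_2\Lambda$ with probability at least $1-\eta$, given any $S$. We claim that for every row

$$\mathbf P\{i\in\zeta,\ \sigma(\zeta)\le c_2\Lambda\}\ge(1-2\eta)u_i'. \tag{18}$$

If $u_i'\ge p/\eta$, this follows from $\mathbf P\{i\in S\}\ge u_i'-p\ge(1-\eta)u_i'$. Otherwise $\sigma_i=O(1)$. Then the Chebyshev estimate remains valid when we also condition on $i\in\xi$, and (18) follows again.

Define $f_2(J)=\varphi g(J)$ if $\sigma(J)\le c_2\Lambda$, and $f_2(J)=0$ otherwise. Then $\mathbf Ef_2\le\varphi$. By (15), (16) and (18),

$$a_i(f_1)+a_i(f_2)\ge(1-2\eta)u_i\quad\text{for all }i. \tag{19}$$

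By (17), $f_2\le e^{c_2\Lambda}$. Also $\sigma_i\ge\ln(1+\eta)$ on $H_2$. So Lemma 5 applies to $f_2$ with $H=H_2$, $d=\Lambda/\ln(1+\eta)$ and $K=e^{(1-c_2)\Lambda}$.

3. *The union bound.* Fix $t$. A rounded vector $\mathbf u$ is specified by the pairs $(i,u_i)$ with $u_i>p$, chosen from $O(m\Lambda)$ possible pairs. An $N$-element set has at most $(eN/h)^h$ subsets of size at most $h\le N$. By (14) and $L/p=O(t)$, there are $e^{O(\Lambda t)}$ rounded vectors. We fix one function $f_2$ for each of them.

The function $f_1$ is determined by the pairs with $i\in H_1$. So, for large $\Lambda$, the number of functions $f_1$ is at most

$$\exp\{O(e^{-\Lambda/2}(L+\Lambda)/p)\}\le e^t.$$

By Lemma 5, the probability that (13) fails for some $f_1$ or $f_2$ is at most

$$\exp\{O(t)-\eta^3t/(8\delta)\}+\exp\{O(\Lambda t)-\Omega(e^{(1-c_2)\Lambda}t/\Lambda)\}.$$

This is at most $2e^{-t}$ for small $\delta$. Summing over $t\ge l_0/2$, we see that whp (13) holds for all these functions.

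4. *The weights.* Put

$$\pi_j=\frac{f_1(G_j)+f_2(G_j)}{(1+2\eta)n}.$$

Then $\sum_j\pi_j\le1$ by (13), and $\pi_j\le(\delta+e^{-(1-c_2)\Lambda})/t\le\varepsilon/t$. Combine (13) with (19), and recall that rounding changed each $u_i$ by a factor of at most $1+\eta$. For the original vector $\mathbf u$ we obtain

$$\sum_i\big((1-10\eta)u_i-\pi(N_i)\big)_+\le4\eta.$$

An exceptional row contributes at least $\varepsilon u_i/2$ to this sum. So the exceptional rows have $\sum u_i\le8\eta/\varepsilon\le\varepsilon$. ∎

## 5 Concluding remarks

Under (2), and for fixed $M>1$, the worst ratio for a typical pattern rises from 1 to $1+\gamma(M,p_0)$ while the bound $B$ passes through the order $\ln mp$. It then stays at this value as long as $B=o(np)$. The example (7) that attains it uses only two distinct demands. By Proposition 2, the matching upper bound can be achieved by adding columns to the old solution, without discarding any.

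Two questions remain. We have not determined $R_B(G,M)$ when $B$ is a constant multiple of $\ln mp$ too small for the example (7). For $p\to0$ we also do not know the limit of $R_\infty(G,M)$, if it exists, at a given value of $M$. By Theorem 2(c), $R_\infty(G,M)$ exceeds $1+M^M/(M-1)^{M-1}$ whp when $M$ is large. It would be interesting to know whether this expression is its limit on some initial interval of values of $M$.

## References

[1] N. Alon and J.H. Spencer, The Probabilistic Method, Wiley, 1992.

[2] G. Arpino, D. Dmitriev and N. Grometto, Greedy heuristics and linear relaxations for the random hitting set problem, arXiv:2305.05565 (2023).

[3] A.S. Asratian and N.N. Kuzjurin, Two sensitivity theorems in fuzzy integer programming, Discrete Appl. Math. **134** (2004).

[4] S. Berndt, K. Jansen and A. Lassota, Tightness of sensitivity and proximity bounds for integer linear programs, arXiv:2010.09255 (2020).

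[5] W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos, Sensitivity theorems in integer linear programming, Math. Programming **34** (1986) 251-264.

[6] M.E. Dyer, Z. Füredi and C. McDiarmid, Volumes spanned by random points in the hypercube, Random Structures and Algorithms **3** (1992) 91-106.

[7] P. Raghavan and C.D. Thompson, Randomized rounding: a technique for provably good algorithms and algorithmic proofs, Combinatorica **7** (1987) 365-374.

[8] A. Srinivasan, Distributions on level-sets with applications to approximation algorithms, Proc. 42nd IEEE Symposium on Foundations of Computer Science, 2001, 588-597.

[9] O.A. Telelis and V. Zissimopoulos, Absolute o(log m) error in approximating random set covering: an average case analysis, Inform. Process. Lett. **94** (2005) 171-177.

[10] C. Vercellis, A probabilistic analysis of the set covering problem, Ann. Oper. Res. **1** (1984) 255-271.
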